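# The Exact Convergence Threshold of the Sequential Weighted Least Squares Scheme for Source Localization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sequential weighted least squares (SWLS) method of Beck, Teboulle and Chikishev for maximum likelihood localization from range measurements. Its known analysis requires an initial objective value below $d_1^2/4$, where $d_1\le d_2$ are the two smallest ranges. For sensors that do not lie in a hyperplane, we prove that the whole sequence converges to a stationary point whenever the initial value is at most a number $\tau(d_1,d_2)$, which lies between $d_1^2/2$ and $27d_1^2/32$. If the number of sensors is unrestricted, this threshold is optimal for every pair $d_1,d_2$ and every dimension $n\ge2$. Indeed, for each $c>\tau(d_1,d_2)$ we construct an instance with optimal value below $c$ on which the method converges from no starting point, not even the optimal one. The failure is stable under perturbation of the data. Below any level $c\,d_1^2$ with $c>1/2$, we also find attracting cycles of every period $L\ge2$ in the plane, and an attracting cycle with noiseless data in $\mathbb R^3$.

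**Key words:** Source localization, reweighted least squares, sharp convergence threshold, logarithmic convexity, attracting cycles.

## 1 Introduction

### 1.1 The Localization Problem and the SWLS Method

Sensors at $\mathbf a_1,\dots,\mathbf a_m\in\mathbb R^n$ report ranges $d_1,\dots,d_m>0$ to an unknown source. Under independent Gaussian errors of equal variance, the maximum likelihood (ML) estimate minimizes

$$f(\mathbf x)=\sum_{j=1}^m(\|\mathbf x-\mathbf a_j\|-d_j)^2 .$$

Beck, Teboulle and Chikishev [4] proposed two methods for this nonconvex problem. One is a gradient iteration called SFP. The other is the subject of this paper.

**Algorithm SWLS:**

$$\mathbf x^{k+1}\in S(\mathbf x^k),\qquad S(\mathbf y)=\operatorname*{argmin}_{\mathbf x\in\mathbb R^n}\ \Big\{g(\mathbf x,\mathbf y)\equiv\sum_{j=1}^m\Big(\frac{\|\mathbf x-\mathbf a_j\|^2}{\|\mathbf y-\mathbf a_j\|}-d_j\Big)^2\Big\}.$$

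The subproblem is defined when $\mathbf y$ is not a sensor, and it can be solved globally and efficiently [3, 4]. In the experiments of [4], SWLS needed fewer iterations than SFP and was better at avoiding nonglobal minima. Its analysis uses the following assumption.

**Assumption 1** *The sensors do not lie in a common hyperplane.*

Order the ranges so that $d_1\le d_2\le\dots\le d_m$. Theorem 3.1 of [4] states that under Assumption 1 and the condition

$$f(\mathbf x^0)<d_1^2/4, \tag{1.1}$$

the function values are nonincreasing and all limit points are stationary. The sequence itself is shown to converge when the stationary points are isolated. Since the method also worked from random starting points in [4], one may suspect that (1.1) is only an artifact of the proof.

Later work has addressed neighboring questions. Luke, Sabach, Teboulle and Zatlawey [9] gave a different algorithm whose iterates converge to critical points. Jyothi and Babu [5] rederived SFP by majorization. Pun and So [11] gave conditions for strong convexity of $f$ and for isolation of its critical points. Larsson et al. [7] reduced the weighted subproblem to an eigenvalue problem. We know of no earlier improvement of (1.1), and of no earlier example on which SWLS fails to converge.

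### 1.2 The Threshold

For $0<r_i<\delta_i$, $i=1,2$, put $q_i=r_i/(\delta_i-r_i)$ and define

$$K(r_1,r_2;\delta_1,\delta_2)=\frac{r_2^2q_1+r_1^2q_2}{r_1^2+r_2^2},\qquad \tau(\delta_1,\delta_2)=\inf\{r_1^2+r_2^2:\ K\ge1\}. \tag{1.2}$$

We will see that $\tau(d_1,d_1)=d_1^2/2$, and that $\tau(d_1,d_2)$ tends to $27d_1^2/32$ as $d_2\to\infty$. Theorems 2.1 and 3.1 together give the following.

**Main Result.** *Fix $n\ge2$, $0<d_1\le d_2$ and $c>0$. Consider all instances in $\mathbb R^n$, with any number of sensors, that satisfy Assumption 1 and have smallest ranges $d_1,d_2$.*

- *If $c\le\tau(d_1,d_2)$, then on every such instance SWLS converges to a stationary point whenever $f(\mathbf x^0)\le c$.*
- *If $c>\tau(d_1,d_2)$, then on some such instance $\min f<c$, and yet SWLS converges from no starting point.*

Thus the constant $1/4$ in (1.1) can be replaced by $1/2$ and by nothing larger, and the isolation hypothesis is unnecessary. No initialization rule can make SWLS converge on all instances.

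We also describe two further failures that occur as soon as the constant exceeds $1/2$. Planar instances have attracting cycles of any prescribed period $L\ge2$ (Theorem 3.2). In $\mathbb R^3$, the method can cycle on exact measurements (Theorem 3.3). The number of sensors in these constructions is not bounded, and we do not determine the threshold for a fixed $m$.

### 1.3 Paper Layout

Section 2 interprets an SWLS step as a geometric mean and proves convergence up to the threshold. Section 3 contains the matching constructions. Section 4 gives a four-sensor instance, which can be checked by hand, on which no SWLS sequence converges.

### 1.4 Notation

Vectors and matrices are in boldface, $\mathbf e_i$ is the $i$th unit vector, and $\mathcal A$ is the set of sensors. Logarithms of vectors are taken componentwise. For a current point $\mathbf y$ and a next point $\mathbf z$ we write $t_j=\|\mathbf y-\mathbf a_j\|$ and $s_j=\|\mathbf z-\mathbf a_j\|$.

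An *SWLS sequence* is an infinite sequence outside $\mathcal A$ with $\mathbf x^{k+1}\in S(\mathbf x^k)$. A *fixed point* is a point $\mathbf y\notin\mathcal A$ with $\mathbf y\in S(\mathbf y)$. Every fixed point is stationary, since

$$g(\mathbf y,\mathbf y)=f(\mathbf y),\qquad \nabla_{\mathbf x}g(\mathbf y,\mathbf y)=2\nabla f(\mathbf y). \tag{1.3}$$

A periodic orbit is an *attracting cycle* if each subproblem along it has a unique minimizer with nonsingular Hessian, and the derivative of the return map has spectral radius below one. Such a cycle attracts an open set of starting points. By the implicit function theorem, it persists under small changes of the data.

## 2 Convergence up to the Threshold

### 2.1 The SWLS Step as a Geometric Mean

Let $\mathbf z\in S(\mathbf y)$ and $w_j=s_j^2/t_j$. Then

$$\|\mathbf w-\mathbf d\|^2=g(\mathbf z,\mathbf y)\le f(\mathbf y)=\|\mathbf t-\mathbf d\|^2,\qquad s_j=\sqrt{t_jw_j}. \tag{2.1}$$

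So the new vector of distances is the geometric mean of two points in the ball of radius $\sqrt{f(\mathbf y)}$ about $\mathbf d$. Descent follows if this ball is convex in logarithmic coordinates. We therefore study the level sets of

$$\Psi(\boldsymbol\theta)=\sum_{j=1}^m(e^{\theta_j}-d_j)^2 .$$

Condition (1.1) confines us to a region in which every summand is convex. The level sets remain convex beyond that region, because one concave summand can be compensated by the others. We first record the basic properties of $\tau$.

**Lemma 2.1** *The function $\tau$ is symmetric and nondecreasing in each argument. For $\delta_1\le\delta_2$,*

$$\tfrac12\delta_1^2=\tau(\delta_1,\delta_1)\le\tau(\delta_1,\delta_2)<\tfrac{27}{32}\delta_1^2=\lim_{\delta\to\infty}\tau(\delta_1,\delta).$$

**Proof.** Symmetry is clear, and by scaling we may take $\delta_1=1$. The function $K$ is strictly increasing along rays from the origin and decreasing in each $\delta_i$.

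At $r_1=3/4$, $r_2^2=9/32$ we have $K>1$, which gives the strict upper bound. Hence only points with $r_1^2+r_2^2<\min_i\delta_i^2$ matter in (1.2), and the monotonicity of $\tau$ follows from that of $K$.

If $\delta_2=1$ and $r_1^2+r_2^2=1/2$, then expansion gives

$$\tfrac12(1-r_1)(1-r_2)(1-K)=(1-r_1-r_2)\big(\tfrac12+r_1r_2\big)\ge0,$$

with equality at $r_1=r_2=1/2$. Thus $\tau(1,1)=1/2$.

Finally, let $\delta_2\to\infty$ and take a limit $(r_1,r_2)\neq(0,0)$ of asymptotically optimal points in (1.2). It satisfies $r_2^2r_1/(1-r_1)\ge r_1^2+r_2^2$, that is, $(r_1^2+r_2^2)(2r_1-1)\ge r_1^3$. Hence $r_1>1/2$ and $r_1^2+r_2^2\ge r_1^3/(2r_1-1)\ge27/32$. □

For the rest of this section let $\tau=\tau(d_1,d_2)$. Since $\tau<d_1^2$, the closed ball of radius $\sqrt\tau$ about $\mathbf d$ lies in the open positive orthant.

**Lemma 2.2** *If $\Psi(\boldsymbol\theta)<\tau$, $\mathbf v\ne\mathbf 0$ and $\nabla\Psi(\boldsymbol\theta)^T\mathbf v=0$, then $\mathbf v^T\nabla^2\Psi(\boldsymbol\theta)\mathbf v>0$.*

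**Proof.** Put $r_j=d_j-e^{\theta_j}$, $q_j=r_j/(d_j-r_j)$ and $h_j=e^{\theta_j}v_j$, and normalize so that $\|\mathbf h\|=1$. Then

$$\mathbf r^T\mathbf h=0,\qquad \mathbf v^T\nabla^2\Psi\,\mathbf v=2\Big(1-\sum_jq_jh_j^2\Big).$$

Let $q_i$ be the largest of the $q_j$. We may assume $q_i\ge1$, so that $r_i>0$. Let $b=(\sum_{j\ne i}r_j^2)^{1/2}$. The Cauchy–Schwarz inequality gives $r_i^2h_i^2\le b^2(1-h_i^2)$, and therefore

$$h_i^2\le\frac{b^2}{r_i^2+b^2}.$$

If $b=0$, then $\sum_j q_jh_j^2=0$. Otherwise let $\delta=\min_{j\ne i}d_j$ and $q'=\max_{j\ne i}q_j$. We have $q'\le q_i$ and $q'\le b/(\delta-b)$, so

$$\sum_jq_jh_j^2\le q'+(q_i-q')h_i^2\le\frac{b^2q_i+r_i^2q'}{r_i^2+b^2}\le K(r_i,b;d_i,\delta)<1 .$$

The last inequality holds because $r_i^2+b^2<\tau\le\tau(d_i,\delta)$ by Lemma 2.1. □

The passage from this local statement to a global one uses standard arguments of generalized convexity; see [2].

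**Lemma 2.3** *Write $\bar{\boldsymbol\theta}=(\boldsymbol\theta+\boldsymbol\theta')/2$ and $M=\max\{\Psi(\boldsymbol\theta),\Psi(\boldsymbol\theta')\}$.*

*(a) If $M\le\tau$ and $\boldsymbol\theta\ne\boldsymbol\theta'$, then $\Psi(\bar{\boldsymbol\theta})<\tau$.*

*(b) For every $c<\tau$ there is $\beta>0$ such that $\Psi(\bar{\boldsymbol\theta})\le M-\beta\|\boldsymbol\theta-\boldsymbol\theta'\|^2$ whenever $M\le c$.*

**Proof.** The set $\Omega=\{\Psi<\tau\}$ is the logarithmic image of an open ball. It is open and connected, and its closure is the compact set $\{\Psi\le\tau\}$.

By Lemma 2.2, the restriction of $\Psi$ to a nondegenerate segment in $\Omega$ has no interior local maximum. It is therefore bounded by its larger endpoint value. Consider the pairs in $\Omega\times\Omega$ whose segment lies in $\Omega$. They form a nonempty open set, and by the bound just obtained this set is also relatively closed. By connectedness, $\Omega$ is convex. The same bound now shows that $\{\Psi\le c\}$ is convex for $c<\tau$.

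(a) The segment $[\boldsymbol\theta,\boldsymbol\theta']$ lies in the closure of $\Omega$. If it meets $\Omega$, then its midpoint lies in $\Omega$. Otherwise $\Psi=\tau$ on the segment, and by analyticity on the whole line through it. This contradicts compactness.

(b) By Lemma 2.2 and compactness, there is $\lambda>0$ such that $\nabla^2\Psi+\lambda\nabla\Psi\nabla\Psi^T\succ\mathbf 0$ on $\{\Psi\le c\}$. Hence $e^{\lambda\Psi}$ is strongly convex on this convex set, and for some $\gamma>0$,

$$\gamma\|\boldsymbol\theta-\boldsymbol\theta'\|^2\le e^{\lambda M}-e^{\lambda\Psi(\bar{\boldsymbol\theta})}\le\lambda e^{\lambda c}\big(M-\Psi(\bar{\boldsymbol\theta})\big).\qquad\square$$

### 2.2 Convergence Analysis

We use the Łojasiewicz inequality [8]: if $f$ is real analytic near $\bar{\mathbf x}$, then $|f(\mathbf x)-f(\bar{\mathbf x})|^{\alpha}\le C\|\nabla f(\mathbf x)\|$ near $\bar{\mathbf x}$, for some $\alpha\in(0,1)$ and $C>0$. Its application at the end of the next proof follows Absil, Mahony and Andrews [1].

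**Theorem 2.1 (Convergence of the SWLS Method)** *Suppose that Assumption 1 holds and $f(\mathbf x^0)\le\tau(d_1,d_2)$. Then, for any choice of minimizers in the subproblems:*

*(a) $\mathbf x^k\notin\mathcal A$ for all $k$.*

*(b) $f(\mathbf x^{k+1})<f(\mathbf x^k)$ unless $\mathbf x^{k+1}=\mathbf x^k$.*

*(c) $\sum_k\|\mathbf x^{k+1}-\mathbf x^k\|<\infty$, and $\{\mathbf x^k\}$ converges to a stationary point of $f$.*

**Proof.** Let $f(\mathbf y)\le\tau$. Since $f(\mathbf a_j)\ge d_j^2>\tau$, we have $\mathbf y\notin\mathcal A$. Let $\mathbf z\in S(\mathbf y)$. By (2.1), $\mathbf w$ is positive and

$$\Psi(\log\mathbf w)\le\Psi(\log\mathbf t)=f(\mathbf y),\qquad f(\mathbf z)=\Psi\big(\tfrac12(\log\mathbf t+\log\mathbf w)\big).$$

Moreover,

$$s_j^2-t_j^2=(\|\mathbf z\|^2-\|\mathbf y\|^2)-2\mathbf a_j^T(\mathbf z-\mathbf y).$$

By Assumption 1, the matrix with rows $(1,\mathbf a_j^T)$ has full column rank. Since $\mathbf s$ and $\mathbf t$ are bounded, it follows that $\|\mathbf z-\mathbf y\|\le C_1\|\log\mathbf w-\log\mathbf t\|$, where $C_1$ depends only on the instance.

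If $f(\mathbf y)=\tau$, Lemma 2.3(a) shows that $\mathbf z=\mathbf y$ or $f(\mathbf z)<\tau$. If $f(\mathbf y)\le c<\tau$, Lemma 2.3(b) gives

$$f(\mathbf z)\le f(\mathbf y)-\beta C_1^{-2}\|\mathbf z-\mathbf y\|^2. \tag{2.2}$$

Claims (a) and (b) follow by induction.

A constant sequence stays at a fixed point, which is stationary. To prove (c), we may therefore assume that all iterates lie in the compact set $\mathcal L=\{f\le c\}$ for some $c<\tau$. This set avoids $\mathcal A$. By (1.3),

$$2\|\nabla f(\mathbf y)\|=\|\nabla_{\mathbf x}g(\mathbf y,\mathbf y)-\nabla_{\mathbf x}g(\mathbf z,\mathbf y)\|\le C_2\|\mathbf z-\mathbf y\|\qquad(\mathbf y\in\mathcal L). \tag{2.3}$$

Let $\bar f=\lim f(\mathbf x^k)$ and $\Delta_k=f(\mathbf x^k)-\bar f$. If some $\Delta_k$ vanishes, the sequence is eventually constant. Otherwise, cover $\mathcal L\cap\{f=\bar f\}$ by finitely many neighborhoods on which the Łojasiewicz inequality holds. This gives $\alpha\in(0,1)$ such that $\Delta_k^\alpha\le C_3\|\nabla f(\mathbf x^k)\|$ for all large $k$. By concavity, (2.2) and (2.3),

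$$\Delta_k^{1-\alpha}-\Delta_{k+1}^{1-\alpha}\ge(1-\alpha)\Delta_k^{-\alpha}(\Delta_k-\Delta_{k+1})\ge C_4\|\mathbf x^{k+1}-\mathbf x^k\|$$

with $C_4>0$. Summing over $k$ shows that the sequence has finite length. Its limit is stationary by (2.3). □

## 3 Failure above the Threshold

Section 3.1 collects necessary conditions for convergence, and Section 3.2 introduces the device used in all our constructions. The constructions themselves occupy Sections 3.3–3.5.

### 3.1 A Preliminary Step: Fixed Points

The next two lemmas do not require Assumption 1. For $\mathbf y\notin\mathcal A$ put $\rho_j=d_j/t_j$ and $\Lambda=\sum_j(\rho_j-1)$. Stationarity of $\mathbf y$ means that $\sum_j(\rho_j-1)(\mathbf y-\mathbf a_j)=\mathbf 0$. It implies

$$\Big\|\mathbf y-\frac1m\sum_j\mathbf a_j\Big\|\le\frac1m\sum_jd_j \tag{3.1}$$

and, for every $\mathbf x$,

$$\sum_j(\rho_j-1)\big(\|\mathbf x-\mathbf a_j\|^2-t_j^2\big)=\Lambda\|\mathbf x-\mathbf y\|^2. \tag{3.2}$$

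For any $\mathbf y\notin\mathcal A$ and $\mathbf z\in S(\mathbf y)$, the Hessian of $g(\cdot,\mathbf y)$ at $\mathbf z$ has nonnegative trace. This reads

$$n\sum_j\frac{d_j}{t_j}\le(n+2)\sum_j\frac{s_j^2}{t_j^2}. \tag{3.3}$$

**Lemma 3.1** *If an instance has no fixed point, then no SWLS sequence converges. For given $m$ and $n$, the instances without a fixed point form an open set.*

**Proof.** Suppose that an SWLS sequence converges to a sensor $\mathbf a_i$. Then $\|\mathbf x^{k+1}-\mathbf a_i\|\le\|\mathbf x^k-\mathbf a_i\|$ for infinitely many $k$. Along these $k$, the right side of (3.3) is bounded and the left side is not. Hence any limit lies outside $\mathcal A$, and by continuity of $g$ it is a fixed point.

Now take a convergent sequence of instances, each with a fixed point. These points are bounded by (3.1), and they stay away from the sensors by (3.3) with $\mathbf s=\mathbf t$. Any of their limit points is a fixed point of the limiting instance. □

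The next test is a form of the global optimality condition for the subproblem (see [10] and [7, Proposition III.3]). We include a direct proof.

**Lemma 3.2** *If $\mathbf y$ is a fixed point, then for every hyperplane $\Pi$,*

$$\Lambda\le2\sum_j\frac{\operatorname{dist}(\mathbf a_j,\Pi)^2}{t_j^2}.$$

**Proof.** By continuity we may assume that $h=\operatorname{dist}(\mathbf y,\Pi)>0$. Let $\mathbf x$ be the mirror image of $\mathbf y$ in $\Pi$. Let $\alpha_j$ be the signed distance of $\mathbf a_j$ from $\Pi$, positive on the side of $\mathbf y$. Then $\|\mathbf x-\mathbf a_j\|^2-t_j^2=4h\alpha_j$ and $\|\mathbf x-\mathbf y\|=2h$. Expanding $g$ and using (3.2), we obtain

$$0\le g(\mathbf x,\mathbf y)-g(\mathbf y,\mathbf y)=16h^2\sum_j\alpha_j^2/t_j^2-8h^2\Lambda.\qquad\square$$

### 3.2 Heavy and Light Sensors

Take affinely independent sites $\mathbf b_1,\dots,\mathbf b_J$, with $J\le n$, and ranges $D_i$ such that

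$$\mathcal M=\{\mathbf x:\ \|\mathbf x-\mathbf b_i\|=D_i,\ i=1,\dots,J\}$$

is nonempty and disjoint from the affine hull of the sites. Then $\mathcal M$ is a sphere of dimension $n-J$. Fix positive integers $n_i$, and place $Nn_i$ *heavy* sensors with range $D_i$ at $\mathbf b_i$. Add two *light* sensors $\mathbf a_1,\mathbf a_2\notin\mathcal M$. With $\varepsilon=1/N$, separating the heavy and light terms gives

$$f/N=f_0+\varepsilon F,\qquad g/N=g_0+\varepsilon G .$$

The integer $N$ will always be chosen last.

Near $\mathcal M$ we use analytic coordinates $(\boldsymbol\theta,\omega)\in\mathbb R^J\times\mathcal M$. Here $\theta_i(\mathbf x)=\log(\|\mathbf x-\mathbf b_i\|/D_i)$, and $\omega(\mathbf x)$ is the point of $\mathcal M$ in the same normal direction from the affine hull of the sites as $\mathbf x$. In these coordinates,

$$g_0(\mathbf x,\mathbf y)=\sum_in_iD_i^2\big(e^{2\theta_i(\mathbf x)-\theta_i(\mathbf y)}-1\big)^2 .$$

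**Lemma 3.3** *Let $\bar{\mathbf y}\in\mathcal M$, and let $\bar G$ be the restriction of $G(\cdot,\bar{\mathbf y})$ to $\mathcal M$.*

*(a) Any given neighborhood in $\mathbb R^n$ of $\operatorname{argmin}\bar G$ contains $S(\mathbf y)$ when $\mathbf y$ is close to $\bar{\mathbf y}$ and $\varepsilon>0$ is small.*

*(b) Let $\bar{\mathbf z}$ be a nondegenerate local minimizer of $\bar G$, or either point of $\mathcal M$ if $J=n$. There is an analytic map $Z(\mathbf y,\varepsilon)$ near $(\bar{\mathbf y},0)$ with*

$$Z(\bar{\mathbf y},0)=\bar{\mathbf z},\qquad\boldsymbol\theta(Z(\mathbf y,0))=\boldsymbol\theta(\mathbf y)/2,$$

*such that, for $\varepsilon>0$, $Z(\mathbf y,\varepsilon)$ is the only critical point of $g(\cdot,\mathbf y)$ in a fixed neighborhood of $\bar{\mathbf z}$.*

*Both claims remain valid when the light ranges vary near their given values, and $Z$ is jointly analytic in these ranges.*

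**Proof.** (a) Compare $\mathbf z\in S(\mathbf y)$ with the point $\mathbf x$ whose coordinates are $\boldsymbol\theta(\mathbf y)/2$ and a minimizer of $\bar G$. This gives

$$g_0(\mathbf z,\mathbf y)+\varepsilon G(\mathbf z,\mathbf y)\le\varepsilon G(\mathbf x,\mathbf y).$$

As $(\mathbf y,\varepsilon)\to(\bar{\mathbf y},0)$, we get $g_0(\mathbf z,\mathbf y)\to0$ and $\limsup G(\mathbf z,\mathbf y)\le\min\bar G$. So $\mathbf z$ stays bounded, and its limit points lie in $\operatorname{argmin}\bar G$.

(b) For $\varepsilon>0$, the critical point equations in $\mathbf x$ are $\partial_{\boldsymbol\theta}(g_0+\varepsilon G)=0$ and $\partial_\omega G=0$. At $(\bar{\mathbf z},\bar{\mathbf y})$ and $\varepsilon=0$, their Jacobian is block triangular. Its diagonal blocks are $\operatorname{diag}(8n_iD_i^2)$ and the Hessian of $\bar G$, so the implicit function theorem applies.

Both arguments are unchanged in the presence of the additional parameters. □

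At points within $O(\varepsilon)$ of $\mathcal M$ we have $Nf_0=O(\varepsilon)$, and hence

$$f=F+O(\varepsilon). \tag{3.4}$$

The heavy sensors thus restrict the motion while contributing almost nothing to the objective value.

**The mirror configuration.** In Sections 3.3 and 3.4 we take $J=n$, with all sites in the hyperplane $x_1=0$. Write $\mathbf x^+=\mathbf x$, and let $\mathbf x^-$ be the mirror image of $\mathbf x$ in this hyperplane. Let $\mathbf p=h\mathbf e_1$ with $h>0$, and let $D_i=\|\mathbf p-\mathbf b_i\|$. Then $\mathcal M=\{\mathbf p^+,\mathbf p^-\}$.

To give the light sensor $\mathbf a_j$ prescribed distances $t_j$ from $\mathbf p^+$ and $s_j$ from $\mathbf p^-$, we set

$$\mathbf a_j=\alpha_j\mathbf e_1+\beta_j\mathbf e_2,\qquad\alpha_j=\frac{s_j^2-t_j^2}{4h},\qquad\beta_j^2=t_j^2-(h-\alpha_j)^2. \tag{3.5}$$

If $s_j\ne t_j$ are both close to a number greater than $h$, this is possible with $\alpha_j,\beta_j\neq0$, and the sign of $\beta_j$ is free. Assumption 1 then holds.

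For signs $\sigma',\sigma$ and points $\mathbf x,\mathbf y$ near $\mathbf p$, define

$$G_{\sigma'\sigma}(\mathbf x,\mathbf y)=G(\mathbf x^{\sigma'},\mathbf y^{\sigma}),\qquad\boldsymbol\gamma_{\sigma'\sigma}=\nabla_{\mathbf x}G_{\sigma'\sigma}(\mathbf p,\mathbf p).$$

The function $g_0$ is unchanged when either argument is reflected. Let $Z_{\sigma'\sigma}(\mathbf y,\varepsilon)$ be the critical point of $(g_0+\varepsilon G_{\sigma'\sigma})(\cdot,\mathbf y)$ near $\mathbf p$. It describes a step from side $\sigma$ to side $\sigma'$. At $\varepsilon=0$, all four maps equal one map $Z_0$, which fixes $\mathbf p$ and has derivative $\mathbf I/2$ there.

Put $\mathbf u_i=(\mathbf p-\mathbf b_i)/D_i$ and $\mathbf P=\sum_in_i\mathbf u_i\mathbf u_i^T\succ\mathbf 0$. Up to terms of third order,

$$g_0(\mathbf p+\mathbf x,\mathbf p+\mathbf y)=(2\mathbf x-\mathbf y)^T\mathbf P(2\mathbf x-\mathbf y).$$

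Given an $L$-periodic sequence of signs $\sigma_i$, the composition of the maps $Z_{\sigma_{i+1}\sigma_i}$ over one period has derivative $2^{-L}\mathbf I$ at $(\mathbf p,0)$. By the implicit function theorem, these maps have an $L$-periodic orbit

$$\mathbf y_i=\mathbf p+\varepsilon\boldsymbol\xi_i+O(\varepsilon^2),\qquad\boldsymbol\xi_{i+1}=\tfrac12\boldsymbol\xi_i-\tfrac18\mathbf P^{-1}\boldsymbol\gamma_{\sigma_{i+1}\sigma_i}. \tag{3.6}$$

By Lemma 3.3, each subproblem has only two candidate minimizers, one on each side. Therefore, for small $\varepsilon$, the points $\mathbf y_i^{\sigma_i}$ form an attracting cycle of SWLS provided that the prescribed side is strictly better at every step.

### 3.3 Optimality of the Threshold

**Theorem 3.1 (Nonconvergence from Every Starting Point)** *Let $n\ge2$, $0<d_1\le d_2$ and $c>\tau(d_1,d_2)$. There is an instance in $\mathbb R^n$ that satisfies Assumption 1, has smallest ranges $d_1,d_2$, and has the following properties.*

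*(a) The set $\{f<c\}$ contains an attracting cycle of period two, which attracts every starting point in $\{f\le c\}$.*

*(b) At least one point of the cycle is not stationary.*

*(c) There is no fixed point. Consequently no SWLS sequence converges, on this instance or on any sufficiently close one.*

**Proof.** Since $K$ increases strictly along rays, we can choose $r_1,r_2$ with $r_1^2+r_2^2<c$ and $K=K(r_1,r_2;d_1,d_2)>1$. Set

$$w_j=d_j-r_j,\qquad(v_1,v_2)=\Big(\frac{r_2}{w_1},-\frac{r_1}{w_2}\Big),\qquad\varphi(u)=\sum_{j=1}^2(w_je^{uv_j}-d_j)^2 .$$

Then $\varphi(0)<c$, $\varphi'(0)=0$ and $\varphi''(0)=2(r_1^2+r_2^2)(1-K)<0$. Hence, for small $\eta>0$,

$$\varphi(3\eta)<\varphi(-\eta)<c,\qquad\varphi(-3\eta)<\varphi(\eta)<c. \tag{3.7}$$

Use the mirror configuration with a fixed $h<\min_jw_j$, with $n_i=1$, and with sites so far away that $D_i>d_2$. Place the light sensors by (3.5), with ranges $d_1,d_2$ and distances

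$$t_j=w_je^{-\eta v_j},\qquad s_j=w_je^{\eta v_j}.$$

For small $\eta$, the numbers

$$E_j=\frac{t_j^2}{s_j^2}-1+2d_j\Big(\frac1{t_j}-\frac1{s_j}\Big)=\frac{4\eta v_jr_j}{w_j}+O(\eta^2)$$

are nonzero. Fix such an $\eta$, and choose the signs of the $\beta_j$ so that $\beta_1E_1+\beta_2E_2\ne0$.

(a) Since $s_j^2/t_j=w_je^{3\eta v_j}$ and $t_j^2/s_j=w_je^{-3\eta v_j}$, the inequalities (3.7) say that

$$G(\mathbf p^-,\mathbf p^+)<G(\mathbf p^+,\mathbf p^+)<c,\qquad G(\mathbf p^+,\mathbf p^-)<G(\mathbf p^-,\mathbf p^-)<c .$$

By Lemma 3.3, for small $\varepsilon$ the method changes side at every step near $\mathcal M$. In the coordinates $\boldsymbol\theta$, each step converges in $C^1$ to $\boldsymbol\theta\mapsto\boldsymbol\theta/2$ as $\varepsilon\to0$.

Fix a small closed $\boldsymbol\theta$-ball of the same radius around each of $\mathbf p^\pm$. For large $N$, the map $S$ is a contraction from each ball into the other. All orbits in the balls therefore approach the cycle (3.6) with alternating signs. This cycle lies in $\{f<c\}$ by (3.4). Finally, $\{f\le c\}\subseteq\{f_0\le\varepsilon c\}$, and the latter set lies in the two balls for large $N$.

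(b) Denote the two vectors in (3.6) by $\boldsymbol\xi_+$ and $\boldsymbol\xi_-$, so that $8\mathbf P\boldsymbol\xi_+=4\mathbf P\boldsymbol\xi_--\boldsymbol\gamma_{+-}$. By (1.3), the vector $2\nabla f$ at the cycle point on side $\sigma$ is, up to reflection,

$$4\mathbf P\boldsymbol\xi_\sigma+\boldsymbol\gamma_{\sigma\sigma}+O(\varepsilon).$$

If both leading terms vanished, we would have $\boldsymbol\gamma_{+-}-2\boldsymbol\gamma_{++}+\boldsymbol\gamma_{--}=\mathbf 0$. But the second component of this vector is

$$-4\sum_{j=1}^2\beta_j\Big[\Big(\frac{t_j^2}{s_j^2}-\frac{d_j}{s_j}\Big)-2\Big(1-\frac{d_j}{t_j}\Big)+\Big(1-\frac{d_j}{s_j}\Big)\Big]=-4\sum_{j=1}^2\beta_jE_j\ne0 .$$

(c) Suppose that fixed points $\mathbf y_N$ exist for arbitrarily large $N$. By (3.1), a subsequence converges to some $\mathbf y$. Inequality (3.3) gives

$$\frac{nND_i}{\|\mathbf y_N-\mathbf b_i\|}\le(n+2)(nN+2),$$

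so $\mathbf y$ is not a heavy site. The gradient of $F$ is bounded on bounded sets wherever it exists, and hence $\nabla f_0(\mathbf y)=\mathbf 0$. We claim that $\mathbf y\in\mathcal M$. Put $T_i=\|\mathbf y-\mathbf b_i\|$.

If $y_1\ne0$, the vectors $\mathbf y-\mathbf b_i$ are linearly independent. Stationarity then gives $T_i=D_i$ for all $i$.

If $y_1=0$, then $\mathbf y$ is not a light sensor. Passing to the limit in $g(\mathbf x,\mathbf y_N)/N\ge g(\mathbf y_N,\mathbf y_N)/N$ shows that $\mathbf y$ is a fixed point of the instance formed by the heavy sites alone. For that instance, Lemma 3.2 with $\Pi=\{x_1=0\}$ gives $\Lambda\le0$. Identity (3.2) with $\mathbf x=\mathbf p$ now yields

$$\sum_i\frac{(D_i-T_i)^2(D_i+T_i)}{T_i}\le0,$$

and again $T_i=D_i$ for all $i$.

Thus $\mathbf y_N$ eventually lies in one of the two balls from (a). Since $S$ maps that ball into the other one, $\mathbf y_N$ is not a fixed point, a contradiction. The remaining assertions follow from Lemma 3.1. □

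**Remark 3.1** By (c), the failure persists when the heavy sensors are moved to distinct nearby positions. It also has positive probability under Gaussian range errors. Furthermore, for large $N$ every point of $\{f\le c\}$ satisfies $f(\mathbf x^0)<\min_jf(\mathbf a_j)$, because no sensor lies in $\mathcal M$. This is the starting condition used for SFP in [4], so that condition does not suffice for SWLS.

### 3.4 Cycles of Every Period

We now tune one of the two comparisons between the sides so that it is almost a tie. The iterates then contract on one side for a prescribed number of steps before they are thrown to the other. This mechanism for long periods is familiar from discontinuous maps of an interval; see, e.g., [6].

**Theorem 3.2 (All Periods)** *For every $c>1/2$ and every integer $L\ge2$, there is a planar instance satisfying Assumption 1 on which SWLS has an attracting cycle of minimal period $L$ in $\{f<c\min_jd_j^2\}$.*

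**Proof.** Theorem 3.1 covers $L=2$, so let $L\ge3$.

*Step 1: the light sensors.* Fix $w\in(1/4,1/2)$ with $2(1-w)^2<c$, and fix $h\in(0,w)$. Put $\beta=\sqrt{w^2-h^2}$ and $(v_1,v_2)=(1,-1)$. For small $\eta>0$, use (3.5) with

$$s_j=w,\qquad t_j=we^{-\eta v_j},\qquad\beta_j=v_j\beta+O(\eta).$$

The light ranges are $1+\kappa$ and $1$, where $\kappa$ will be of order $\varepsilon$. For now let $\kappa=0$. Define

$$\psi(u)=(we^u-1)^2,\qquad\varphi(u)=\psi(u)+\psi(-u)=(2w\cosh u-1)^2+1-2w^2 .$$

At $(\mathbf p,\mathbf p)$, for small $\eta$,

$$G_{+-}=\varphi(2\eta)<\varphi(0)=G_{--},\qquad G_{-+}=G_{++}=\varphi(\eta)<\varphi(0)<c .$$

Thus a point near $\mathbf p^-$ always moves to the positive side. For $\mathbf y$ near $\mathbf p^+$, the decision depends on

$$W(\mathbf y,\varepsilon,\kappa)=\frac1\varepsilon\Big[(g_0+\varepsilon G_{-+})(Z_{-+},\mathbf y)-(g_0+\varepsilon G_{++})(Z_{++},\mathbf y)\Big].$$

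The method stays on the positive side if $W>0$ and leaves it if $W<0$.

Since $g_0(Z_{\pm+},\mathbf y)=O(\varepsilon^2)$, the function $W$ extends analytically to $\varepsilon=0$, where it equals $(G_{-+}-G_{++})(Z_0(\mathbf y),\mathbf y)$. At $(\mathbf p,0,0)$ we therefore have

$$W=0,\qquad\partial_\kappa W=-4w\sinh\eta\ne0 .$$

*Step 2: two independent vectors.* Let $\mathbf A_j=(\mathbf p-\mathbf a_j)/t_j^2$ and $\mathbf B_j=(\mathbf p-\mathbf a_j^-)/s_j^2$. These are the gradients at $\mathbf p$ of the logarithms of the distances to $\mathbf a_j$ and $\mathbf a_j^-$. The chain rule gives

$$\boldsymbol\gamma_{++}=2\sum_j\psi'(-\eta v_j)\mathbf A_j,\quad\boldsymbol\gamma_{-+}=2\sum_j\psi'(\eta v_j)\mathbf B_j,\quad\boldsymbol\gamma_{+-}=2\sum_j\psi'(-2\eta v_j)\mathbf A_j .$$

Define

$$\boldsymbol\ell=\nabla_{\mathbf y}W(\mathbf p,0,0),\qquad\boldsymbol\ell'=\tfrac12(\boldsymbol\gamma_{-+}-\boldsymbol\gamma_{++})+(\boldsymbol\gamma_{+-}-\boldsymbol\gamma_{++}).$$

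Because $Z_0$ has derivative $\mathbf I/2$ at $\mathbf p$, the gradient of $G_{++}(Z_0(\mathbf y),\mathbf y)$ vanishes there, and we obtain

$$\boldsymbol\ell=\sum_j\psi'(\eta v_j)(\mathbf B_j-\mathbf A_j),$$

$$\boldsymbol\ell'-\boldsymbol\ell=\sum_j\big[\psi'(\eta v_j)-3\psi'(-\eta v_j)+2\psi'(-2\eta v_j)\big]\mathbf A_j .$$

Neither vector depends on the heavy sites. From (3.5),

$$\mathbf B_j-\mathbf A_j=\eta v_j\Big(\frac1h-\frac{2h}{w^2}\Big)\mathbf e_1+\frac{2\eta\beta}{w^2}\mathbf e_2+O(\eta^2),\qquad\mathbf A_1+\mathbf A_2=\frac{2h}{w^2}\mathbf e_1+O(\eta).$$

The square bracket above equals $3\eta^2\psi'''(0)+O(\eta^3)$. Using $\psi'(0)=-2w(1-w)$ and $\psi'''(0)=2w(4w-1)$, we find

$$\boldsymbol\ell=-\frac{8\beta(1-w)}{w}\,\eta\,\mathbf e_2+O(\eta^2),\qquad\boldsymbol\ell'-\boldsymbol\ell=\frac{12h(4w-1)}{w}\,\eta^2\mathbf e_1+O(\eta^3).$$

Hence $\boldsymbol\ell$ and $\boldsymbol\ell'$ are linearly independent for small $\eta$, and both directions tend to $-\mathbf e_2$ as $\eta\to0$.

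*Step 3: the heavy sensors.* By Step 2, we can fix a small $\eta$ and a unit vector

$$\mathbf u_1=\lambda\boldsymbol\ell+\lambda'\boldsymbol\ell'\quad\text{with}\quad\lambda\lambda'>0,\qquad0<\mathbf e_1^T\mathbf u_1<h/2 .$$

Put $D_1=h/(\mathbf e_1^T\mathbf u_1)>2$ and $\mathbf b_1=\mathbf p-D_1\mathbf u_1$, which lies on the line $x_1=0$. Let $\mathbf b_2$ be any other point of this line with $D_2>2$, and let $n_2=1$.

As $n_1\to\infty$, we have $\mathbf P^{-1}\to\boldsymbol\zeta\boldsymbol\zeta^T$, where $\boldsymbol\zeta^T\mathbf u_1=0$ and $\boldsymbol\zeta^T\mathbf u_2=1$. The numbers $\boldsymbol\zeta^T\boldsymbol\ell$ and $\boldsymbol\zeta^T\boldsymbol\ell'$ are not both zero, and $\lambda\boldsymbol\zeta^T\boldsymbol\ell+\lambda'\boldsymbol\zeta^T\boldsymbol\ell'=0$. Their product is therefore negative, and we can fix $n_1$ such that

$$\boldsymbol\ell^T\mathbf P^{-1}\boldsymbol\ell'<0. \tag{3.8}$$

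*Step 4: the period.* Take $\sigma_0=-$ and $\sigma_1=\dots=\sigma_{L-1}=+$, and let $\kappa=\varepsilon\hat\kappa$. The parameter $\kappa$ enters $g/N$ with a factor $\varepsilon$, so (3.6) holds with vectors $\boldsymbol\xi_i$ independent of $\hat\kappa$. Solving the recurrence gives

$$\boldsymbol\xi_i=-\frac14\mathbf P^{-1}\boldsymbol\gamma_{++}-\frac{2^{1-i}}{8(1-2^{-L})}\mathbf P^{-1}\boldsymbol\ell',\qquad i=1,\dots,L-1 .$$

By (3.8), $\boldsymbol\ell^T\boldsymbol\xi_1>\dots>\boldsymbol\ell^T\boldsymbol\xi_{L-1}$. With derivatives evaluated at $(\mathbf p,0,0)$,

$$W(\mathbf y_i,\varepsilon,\varepsilon\hat\kappa)=\varepsilon\big(\boldsymbol\ell^T\boldsymbol\xi_i+\partial_\varepsilon W+\hat\kappa\,\partial_\kappa W\big)+O(\varepsilon^2).$$

Choose $\hat\kappa$ so that the expression in parentheses is positive for $i\le L-2$ and negative for $i=L-1$. For large $N$ the prescribed side is then strictly better at every step, and we obtain an attracting cycle.

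Exactly one of its $L$ points is on the negative side, so its minimal period is $L$. By (3.4), $f\le\varphi(0)+O(\varepsilon)$ on the cycle, while $\min_jd_j=1+O(\varepsilon)$. Since $\varphi(0)<c$, the proof is complete. □

### 3.5 Cycling with Exact Measurements

The constant $1/2$ cannot be improved even for noiseless data.

**Theorem 3.3 (Noiseless Data)** *For every $c>1/2$ there is an instance in $\mathbb R^3$, satisfying Assumption 1 and $\min f=0$, on which SWLS has an attracting cycle of period two in $\{f<c\min_jd_j^2\}$.*

**Proof.** *Step 1: the instance.* For parameters $(d,\lambda)$ near $(2,1/2)$ and an angle $\omega$, let

$$X=1+\frac{d^2-1}{2}(1-\cos\omega),\qquad Y=\sqrt{\frac{d^2-1}{4\lambda}}\,\sin\omega,\qquad U_1=X-Y,\quad U_2=X+Y.$$

Then $U_{1,2}=(d^2+1)/2-A\cos(\omega\mp\omega_0)$ for some $A>0$ and $\omega_0\in(0,\pi/2)$. At $(2,1/2)$ we have $A^2=15/4<(5/2)^2$. Hence there are $R_1>R_2>0$ with $R_1^2+R_2^2=(d^2+1)/2$ and $2R_1R_2=A$.

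Take heavy sites $(0,0,\pm3)$ with $n_i=1$ and range $\sqrt{9+R_1^2}$. Then $\mathcal M$ is the circle of points $R_1(\cos\omega,\sin\omega,0)$. Place the light sensors at $R_2(\cos\omega_0,\pm\sin\omega_0,0)$, both with range $d$. Their squared distances to a point of $\mathcal M$ are $U_1$ and $U_2$. Assumption 1 holds, the smallest range is $d$, and $f=0$ at $\omega=\pi$.

*Step 2: the limiting map on the circle.* With $\xi=X-1\ge0$ we have

$$\lambda Y^2=\xi-\frac{\xi^2}{d^2-1}. \tag{3.9}$$

If the current point is $\omega=0$, then on $\mathcal M$,

$$\tfrac12G=(X-d)^2+Y^2=(d-1)^2+\Big(\frac1\lambda-2(d-1)\Big)\xi+\Big(1-\frac1{\lambda(d^2-1)}\Big)\xi^2 .$$

The last coefficient is close to $1/3$. Therefore $\omega=0$ is the unique minimizer, and is nondegenerate, provided that

$$2\lambda(d-1)<1. \tag{3.10}$$

Use $Y$ as a coordinate near $\omega=0$. By (3.9),

$$X(Y)=1+\lambda Y^2+\frac{\lambda^2}{d^2-1}Y^4+O(Y^6).$$

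Under (3.10), for a current point with small coordinate $Y$, the minimizer on $\mathcal M$ remains unique and nondegenerate. Its coordinate is an odd analytic function $V=H(Y)$, given by the only small solution of

$$E(V,Y)\equiv\tfrac12\partial_VG=\sum_{j=1}^2\Big(\frac{U_j(V)}{U_j(Y)}-\frac{d}{\sqrt{U_j(Y)}}\Big)U_j'(V)=0 .$$

Here $\partial_VE>0$. These statements hold locally uniformly in the parameters.

*Step 3: period doubling.* Write $U_{1,2}(Y)=\mu e^{\mp2u}$, so that $\mu^2=X^2-Y^2$ and $Y=\mu\sinh2u$. Since $U_1(-Y)=U_2(Y)$,

$$-\tfrac12E(-Y,Y)=X'(Y)\Big(\cosh4u-\frac d{\sqrt\mu}\cosh u\Big)+\sinh4u-\frac d{\sqrt\mu}\sinh u .$$

This is an odd analytic function $c_1u+c_3u^3+O(u^5)$, with $c_1=4-d-4\lambda(d-1)$. At $(d,\lambda)=(2,1/2)$ we have $\mu=1+O(u^4)$ and $X'(Y)=2u+4u^3+O(u^5)$, so the function equals

$$(2u+4u^3)(-1+7u^2)+2u+\tfrac{31}3u^3+O(u^5)=\tfrac{61}3u^3+O(u^5).$$

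Let $\lambda_0=(4-d)/(4(d-1))$, the value at which $c_1=0$. Fix $d>2$ so close to $2$ that $c_3>0$ at $(d,\lambda_0)$ and $2(d-1)^2<cd^2$. Condition (3.10) holds at $\lambda_0$ because $d>2$.

For $\lambda$ slightly larger than $\lambda_0$, the coefficient $c_1$ is small and negative. So $-E(-Y,Y)$ has a positive root $Y_*$ at which its derivative is positive, and $Y_*\to0$ as $\lambda\downarrow\lambda_0$. Thus $H(\pm Y_*)=\mp Y_*$. The sign of the derivative means that $\partial_VE>\partial_YE$ at $(-Y_*,Y_*)$, whence

$$H'(Y_*)=-\partial_YE/\partial_VE>-1 .$$

Also $H'(Y_*)\to-1$ as $\lambda\downarrow\lambda_0$, since $c_1\to0$. We can therefore fix $\lambda$ such that $|H'(\pm Y_*)|<1$ and $F<cd^2$ at both points.

*Step 4: finitely many sensors.* Apply Lemma 3.3 at the two points $\pm Y_*$. At $\varepsilon=0$, the return map has a block triangular derivative in the coordinates $(\boldsymbol\theta,Y)$, with eigenvalues $1/4$, $1/4$ and $H'(Y_*)^2$. For large $N$, SWLS therefore has an attracting cycle within $O(\varepsilon)$ of these two points. It lies in $\{f<cd^2\}$ by (3.4). □

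## 4 A Numerical Example

The many sensors in Section 3 serve to bring the objective value down to the threshold. Nonconvergence itself occurs with few sensors, as the following instance with large residuals shows.

**Example 4.1 (Four Sensors)** Let

$$\mathbf a_{1,2}=(\pm1,0),\qquad\mathbf a_{3,4}=(0,\pm100),\qquad d_1=d_2=d_3=d_4=10 .$$

We show that there is no fixed point. By Lemma 3.1, no SWLS sequence then converges on this instance or on any sufficiently close one.

Suppose that $\mathbf y$ is a fixed point. Put $\mu=\rho_1+\rho_2$ and $\nu=\rho_3+\rho_4$, so that $\Lambda=\mu+\nu-4$. By (3.1), $\|\mathbf y\|\le10$. It follows that $t_3,t_4\ge90$ and $200\le t_3+t_4\le2\sqrt{10100}<201$. Hence

$$0.199<\frac{40}{t_3+t_4}\le\nu\le\frac{10}{100-y_2}+\frac{10}{100+y_2}<0.203 .$$

Stationarity says that $\Lambda\mathbf y=\sum_j\rho_j\mathbf a_j$, or equivalently,

$$y_1\Big(\Lambda-\frac{4\mu}{(t_1+t_2)^2}\Big)=0,\qquad y_2\Big(\Lambda-\frac{200^2\,\nu}{(t_3+t_4)^2}\Big)=0. \tag{4.1}$$

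Apply Lemma 3.2 to the line $x_1=\gamma$, where $\gamma=(t_2^2-t_1^2)/(t_1^2+t_2^2)\in[-1,1]$. This gives

$$\Lambda\le\frac8{t_1^2+t_2^2}+\frac4{90^2}<\frac8{t_1^2+t_2^2}+0.0005. \tag{4.2}$$

Since $\mathbf y$ is not a sensor, there are four cases.

1. **$y_2\ne0$.** By (4.1), $0.19<\Lambda\le\nu$, and so $\mu\le4$. But then $8/(t_1^2+t_2^2)\le(1/t_1+1/t_2)^2=\mu^2/100\le0.16$, contradicting (4.2).

2. **$\mathbf y=\mathbf 0$.** Here $\Lambda=16.2$, while (4.2) requires $\Lambda<4.0005$.

3. **$y_2=0$ and $0<|y_1|<1$.** Here $t_1+t_2=2$, so (4.1) gives $\Lambda=\mu$. This means $\nu=4$, which is impossible.

4. **$y_2=0$ and $h=|y_1|>1$.** Now $\mu=20h/(h^2-1)$ and $\Lambda=\mu/h^2$. Hence $4-\nu=20/h$, which gives $27.68<h^2<27.75$. Therefore
$$\Lambda=\frac{4-\nu}{h^2-1}>\frac{3.797}{26.75}>0.141,$$
whereas (4.2) gives $\Lambda<4/28.68+0.0005<0.140$.

Each case is contradictory, so the instance has no fixed point. We do not know whether three sensors in the plane can produce the same behavior.
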